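# The Price of Silence in n-Cluster Games with Zero-Order Information

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Known zero-order methods for n-cluster games have teammates exchange messages. We ask how many plays these messages save. We study strongly monotone games in which agents at $D$ sites are coupled through an aggregate with unknown weights of unknown sign, and each agent sees only noisy values of her own cost. If all observations are public, squared error $\varepsilon$ per agent takes $\Theta(D/\varepsilon+\varepsilon^{-2})$ plays. We construct a gradient play algorithm that sends no messages and uses only $O(D\ln^2D+D/\varepsilon+\varepsilon^{-2})$ plays. For populous sites we prove that no message-free protocol does better. Communication is then worth a factor $\Theta(\ln^2D)$ at fixed accuracy, and only a constant factor at high accuracy.**

## I. Introduction

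Many engineered systems consist of competing groups of devices that load one shared resource. For example, several operators may run appliances at the buses of a power grid, and all of them suffer from congestion on one line. An appliance often does not know whether its action aggravates or relieves the congestion. It observes only its bill.

Such systems are modeled by *n-cluster games*, in which the agents of a cluster jointly minimize the sum of their costs. Zero-order methods for these games appear in [1]–[3], and methods for a single cooperative group in [4], [5]. All of them use a communication graph. Tatarenko [1] reduces the messages from the action estimates of [2] to scalar cost differences, averaged in an inner loop, and names scalability as a direction for future work. These scalars come from costs that the agents can themselves influence. This suggests a question: *if the inner loop is deleted, and agents can reach each other only through their actions, how many more plays are needed?*

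Signaling through payoffs is not new. Marden, Young and Pao [6], and Menon and Baras [7], use it to maximize welfare asymptotically in finite games. Distributed beamforming [8], [9] aligns unknown phases in linear time, but relies on a receiver that broadcasts feedback. Repeated majority steps amplify a weak bias in a noisy population [10], [11], provided the agents know what their signals mean. In our problem there is no feedback link, a site moves the costs by only $O(1/D)$ against noise of order one, and nobody knows the sign of her own signal.

We make two contributions.

- We give a message-free algorithm whose number of plays is nearly linear in $D$. Partial knowledge of the signs turns the game into a weak amplifier, the amplifier improves this knowledge, and the process repeats.
- We prove a matching lower bound for sites with at least $D\ln^2D$ agents. It covers arbitrary measurable, randomized decision rules with unlimited memory.

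To our knowledge, neither bound was available before. Our setting differs from [1], which treats general costs observed exactly: here the costs are aggregative and the observations are noisy.

**Notations.** We write $|x|_N^2=\|x\|^2/N$ for $x\in\mathbb R^N$, $\mathcal P_\Omega$ for the projection onto $\Omega$, and $\|Y\|_{L^2}^2=\mathbb E\|Y\|^2$. For $\xi\sim\mathcal N(0,1)$ let $\Psi(u)=\mathbb E\,\mathrm{sgn}(u+\xi)$. This function is odd, increasing and 1-Lipschitz, and
$$\tfrac12\min(u,1)\le\Psi(u)\le\min(u,1),\qquad u\ge0.\tag{1}$$
Positive constants $C,c_0$, which may change between lines, and those in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the parameters $n,\kappa,L,\nu$ below. We use standard concentration and entropy inequalities as in [12].

## II. Nash Equilibrium Seeking Problem

There are $N=Dm$ agents, placed at $D$ sites with $m\ge1$ agents each. They are also partitioned, in an arbitrary way, into $n$ clusters, and $\mathcal C(j)$ is the cluster of agent $j$. Site $g$ has a weight $c_g$, and we write $c_j=c_g$ for its agents. The same convention applies to other site variables. The joint action set is $\Omega=[-1,1]^N$, and the local costs are
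$$J^j(x)=\phi_j(x_j,\sigma(x)),\qquad\sigma(x)=\frac1N\sum_jc_jx_j .$$
Each cluster minimizes the sum of its members' costs. The pseudo-gradient therefore has coordinates
$$F_j(x)=\partial_1\phi_j(x_j,\sigma(x))+\frac{c_j}N\sum_{l\in\mathcal C(j)}\partial_2\phi_l(x_l,\sigma(x)).\tag{2}$$
Fix $\kappa,\nu\in(0,\frac12]$ and $L\ge2$.

**Assumption 1.** *For all $x,x'\in\Omega$, $\langle F(x)-F(x'),x-x'\rangle\ge\nu\|x-x'\|^2$.*

**Assumption 2.** *On $[-1,1]^2$, each $\nabla\phi_j$ is bounded by $L$ and $L$-Lipschitz.*

**Assumption 3.** *For all $g$, $j$ and $u\in[-1,1]$, we have $\kappa\le|c_g|\le1$ and $\kappa\le\partial_2\phi_j(0,u)\le1$.*

Assumption 3 says that everybody affects the aggregate and everybody feels it. By (2), $F$ is $3L$-Lipschitz. The game has a unique Nash equilibrium $x^*$, and $x^*=\mathcal P_\Omega\{x^*-\alpha F(x^*)\}$ for all $\alpha>0$ [13].

After play $t$, agent $j$ observes only
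$$J^j(x(t))+\xi^j_t+\xi^0_t/\sqrt D,$$
where all $\xi$'s are independent standard Gaussians. The common term has the size that independent unit fluctuations at the sites would cause in the aggregate.

Agents know the parameters, the two partitions and their own indices, but no weight and no cost function. In a *silent* protocol, each action and each final output $\hat x_j\in[-1,1]$ depends only on that agent's past observations and on random seeds drawn in advance. Our algorithm shares seeds only within sites, while the lower bounds allow any sharing.

Let $T_{\rm sil}$ be the least number of plays with which a silent protocol guarantees
$$\Pr\{|\hat x-x^*|_N^2\le\varepsilon\}\ge3/4\tag{3}$$
in every game satisfying Assumptions 1–3. Define $T_{\rm com}$ in the same way when all observations are public. No communication graph can do better than $T_{\rm com}$.

Throughout, $D$ is sufficiently large. The theorems concern accuracies $e^{-\sqrt D}\le\varepsilon\le(2560n^3)^{-1}$.

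**Remark 1.** *Changing one weight moves an agent's observation by $O(1/D)$. If the exploration is fixed in advance, she therefore needs on the order of $D^2$ plays to detect the change. A nearly linear bound requires the agents to pool their observations through the game.*

## III. Message-Free Gradient Play between Clusters

The algorithm first learns the signs of the weights, then their magnitudes, and finally runs gradient play. To leave room for rescaling, we allow $\varepsilon\ge e^{-2\sqrt D}$ in the lemmas. Let $\Lambda=\lceil\ln(D/\varepsilon)\rceil$, and let $A$ be a large even constant, chosen last.

### A. Algorithm Discussion

Split the sites into two *halves* of sizes $\lfloor D/2\rfloor$ and $\lceil D/2\rceil$. We identify a set of sites with the set of its agents. The algorithm uses three operations.

*Probes.* A probe at $x$ in direction $u$, of even length $r$, plays $x+u$ and $x-u$, each $r/2$ times. Half the difference of agent $l$'s two average observations is her *reading*,
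$$\tfrac12[J^l(x+u)-J^l(x-u)]+\zeta_l/\sqrt r .$$
Here $(\zeta_l)$ is a *standard noise*, meaning that it has the law of $(\xi^l_1+\xi^0_1/\sqrt D)_l$.

A half $H$ *sends* $u$ by probing at $0$ in the direction equal to $u$ on $H$ and zero elsewhere. With $s=\frac1N\sum_{j\in H}c_ju_j$, each *listener* $l\notin H$ then reads $R_l(s)+\zeta_l/\sqrt r$, where $R_l(s)=\frac12[\phi_l(0,s)-\phi_l(0,-s)]$. The function $R_l$ is odd and
$$\kappa\le R_l'\le1,\qquad|R_l(s)-a_ls|\le Ls^2/2,\qquad a_l:=R_l'(0).\tag{4}$$

*Surveys.* Partition $H$ into blocks $B$ of sites, give each site a dither $\omega_g\in[-1,1]$, and put $S_B=\sum_{g\in B}c_g\omega_g$. Assign to the blocks distinct columns of a Hadamard matrix $(h_{tB})$ of order $M\in[D,2D)$.

A survey with amplitude $\rho\le1$ and length $r$ sends $\rho h_{tB}\omega_j$, $j\in B$, with length $r$ for each $t\le M$. The aggregates sent are $s_t=\frac\rho D\sum_Bh_{tB}S_B$. Listener $l$ multiplies her readings by $Dh_{tB}/(\rho M)$ and adds them, obtaining
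$$Z_{lB}=a_lS_B+e_{lB}+\varsigma\zeta_{lB},\qquad\varsigma=\frac{D}{\rho\sqrt{Mr}}.$$
The standard noises of different blocks are independent. The errors $e_{lB}$ depend only on the game and the dithers. By (4) and orthogonality,
$$|e_{lB}|\le\frac{L\rho}{2D}\sum_{B'}S_{B'}^2,\qquad\sum_Be_{lB}^2\le\frac{L^2D^2}{4\rho^2M}\sum_ts_t^4.\tag{5}$$

*Votes.* Let each agent $l$ hold a number $b_l\in[-1,1]$. We call $b$ an *$r$-amplifier* if, for both halves $H$ and all $s\in[1/D,1]$,
$$\frac1N\sum_{l\in H}c_lb_l\Psi(\sqrt rR_l(s))\ge4\min(s,r^{-1/2}).\tag{6}$$
Suppose one half holds *ballots* $v_l=\mathrm{sgn}(\lambda_l+\zeta_l)$, with fixed $\lambda_l$ and a standard noise $\zeta$. Their *strength* is $\bar s=\frac1N\sum_lc_lb_l\Psi(\lambda_l)$.

In a vote, this half sends $(b_lv_l)$ with length $r$, and the listeners take the signs of their readings as new ballots. The halves alternate for $I=2\lceil\log_2D\rceil$ steps. The original half then *announces* its current ballots by sending them in the same way with length $r^*=A\Lambda r$. If $s^*$ is the aggregate announced, the listeners obtain the *outcomes*
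$$w_l=\mathrm{sgn}\big(\sqrt{r^*}R_l(s^*)+\zeta_l^*\big).\tag{7}$$
A vote takes $O(r\Lambda)$ plays.

**Lemma 1.** *Let $b$ be an $r$-amplifier with $r\le D$, and let $\bar s\ge2u$ with $u\ge D^{-1/2}$. Except with probability $9e^{-Du^2/8}+3Ie^{-D/(2r)}$, every listener with $|\zeta_l^*|<\kappa\sqrt{A\Lambda}$ obtains $w_l=1$. The symmetric statement holds for $\bar s\le-2u$.*

*Proof.* Write $\zeta_l=\xi^l+\xi^0/\sqrt D$. Given $\xi^0$, the aggregate $s$ sent by a set of ballots has mean within $|\xi^0|/\sqrt D$ of their strength. Hoeffding's inequality thus gives $\Pr\{s<\bar s-y\}\le3e^{-Dy^2/8}$ for $y>0$.

Let $s_0,\dots,s_I=s^*$ be the successive aggregates and $u_i=\min(2^iu,r^{-1/2})$. We have $s_0\ge u_0$ except with probability $3e^{-Du^2/8}$. If $s_i\ge u_i$, the next ballots have strength at least $4u_i$ by (6). Hence $s_{i+1}\ge u_{i+1}$ except with probability $3e^{-Du_i^2/2}$. Summing these probabilities gives the stated bound. Outside the exceptional events $s^*\ge r^{-1/2}$, so $\sqrt{r^*}R_l(s^*)\ge\kappa\sqrt{A\Lambda}$. ∎

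### B. Weight Estimations

Knowing the signs of sums over blocks of $q$ sites lets the agents move the aggregate by about $q^{-1/2}$. This yields an $O(q)$-amplifier, with which all $O(D/q)$ votes on blocks of half the size cost $O(D\Lambda)$ plays. The next lemma iterates this observation.

**Lemma 2.** *There is a constant $r_0$ such that $O(D\Lambda^2)$ silent plays produce, with probability at least $0.95$, an $r_0$-amplifier $b$ with $b_l=\mathrm{sgn}\,c_l$ for all but $2N/D$ agents of each half.*

*Proof.* Let $\beta=\kappa^2/2304$ and $r_0=2\lceil32/\beta^2\rceil$. Let $\eta\le\kappa/400$ be a small constant and $\rho=\kappa\eta/(8L)$. We call a probability *negligible* if it is below any prescribed power of $1/D$ once $A$ is large. We take union bounds over $O(D^3)$ events.

*Procedure.* Let $q_0$ be the largest power of two not exceeding $D/(A\Lambda)$. At level $q=q_0,q_0/2,\dots,1$, split each half into blocks with at least $q$ and fewer than $2q$ sites. Draw fresh independent dithers, uniform on $[-1,1]$, except that $\omega_g=1$ when $q=1$. Survey each half with amplitude $\rho$. The listeners' ballots on block $B$ are $v_l=\mathrm{sgn}\,Z_{lB}$.

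- For $q<q_0$, the survey has length $A\Lambda$. One vote is held on each block, using the vector $b$ from level $2q$ and $r=2qr_0$.
- For $q=q_0$, the survey has length $A^2\Lambda^2$. The half holding the ballots draws further uniform dithers $\omega'$. It sends $\omega'$ once as a pilot, and then $(\omega_l'v_l)$ for each block, all with length $r^*=AD\Lambda$. An agent's outcome is the product of the signs of her readings for the pilot and for her block.

At the end of the level, agent $l$ sets $b_l=\omega_lw_l$, where $w_l$ is her outcome for her own block. The first level takes $O(D\Lambda^2)$ plays and each later level $O(D\Lambda)$.

*Step 1: the surveys.* Hyperplane sections of a unit cube have volume at most $\sqrt2$ [14]. For uniform dithers on a set $B$ of at least $q$ sites, this gives
$$\Pr\{|S_B|\le y\sqrt q\}\le2y/\kappa,\qquad\mathbb E|S_B|\ge\kappa\sqrt q/8.\tag{8}$$
Call a block *good* if $|S_B|\ge\eta\sqrt q$, and *bad* otherwise. Since $\mathbb Ee^{S_B^2/(8q)}\le\sqrt2$, we have $\sum_BS_B^2\le8D$ except with the negligible probability $e^{-D/(2q)}$. Then $|e_{lB}|\le\kappa\eta/2$ by (5).

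For a good block, $\lambda_{lB}=(a_lS_B+e_{lB})/\varsigma$ therefore has the sign of $S_B$, and (1) gives
$$\Psi(|\lambda_{lB}|)/\theta_B\in[\kappa/8,1],\qquad\theta_B:=\min(2|S_B|/\varsigma,1).\tag{9}$$

Say that a level *succeeds* if, after altering at most $2N/D$ outcomes per half, the following holds. In good blocks, $w_l=\mathrm{sgn}\,S_B$. In each bad block, the outcomes have the form (7) for some $s^*$, up to a common sign.

*Step 2: success gives an amplifier.* The *test vectors* of a half $H$ at level $q$ are of two kinds:

- $\pi_l=\Psi(\sqrt{qr_0}R_l(s))/\min(\sqrt{qr_0}\,s,1)$, for $s\in\{D^{-2},2D^{-2},\dots,1\}$;
- if $q\ge2$, the vectors (9) of the good blocks of the other half at level $q/2$.

They lie in $[\kappa/8,1]^H$ and do not depend on the dithers of level $q$. We claim that, outside a negligible event, success at level $q$ implies
$$\frac1N\sum_{l\in H}c_lb_l\pi_l\ge\frac\beta{\sqrt q}\quad\text{for every test vector.}\tag{10}$$
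For $q=1$ all blocks are good, and the left side is at least $\kappa^2/24-4/D$.

For $q\ge2$, condition on $\pi$ and on the announcement noises $\zeta^*$, all of which are independent of the current dithers. Divide a block into $m$ layers, each with one agent per site. The right side of (7) is monotone in $s^*$, so we can order each layer by the point at which it switches. Let $V_B$ be three times the largest absolute partial sum of $c_l\omega_l\pi_l$ in this order, averaged over the layers. Whatever the value of $s^*$, outcomes of the form (7) satisfy $|\frac1m\sum_{l\in B}c_l\omega_l\pi_lw_l|\le V_B$, and so do constant outcomes.

On success, the left side of (10) is thus at least $\frac1D\sum_BY_B-4/D$, where
$$Y_B=\mathrm{sgn}(S_B)\frac1m\sum_{l\in B}c_l\omega_l\pi_l-2V_B\mathbf 1\{B\text{ is bad}\}.$$
By the maximal Hoeffding inequality, $V_B$ has sub-Gaussian norm $O(\sqrt q)$. The $Y_B$ are independent and $|Y_B|\le3V_B$. By symmetry, $\mathbb E[\mathrm{sgn}(S_B)c_l\omega_l]\ge0$ for each $l$. Therefore (8) and the Cauchy–Schwarz inequality give
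$$\mathbb EY_B\ge\tfrac\kappa8\mathbb E|S_B|-C\sqrt{q\eta/\kappa}\ge\kappa^2\sqrt q/128$$
for small $\eta$. There are between $D/(6q)$ and $D/q$ blocks. Hence $\frac1D\sum_BY_B$ has mean at least $3\beta/\sqrt q$, and it falls below $2\beta/\sqrt q$ with probability at most $2e^{-c_0D/q}$, which is negligible. This proves (10).

For test vectors of the first kind, (10) gives (6) on the grid, with $r=qr_0$ and factor $8$ in place of $4$. The left side of (6) is $\sqrt D$-Lipschitz in $s$. So $b$ is a $qr_0$-amplifier.

*Step 3: every level succeeds.* We repeatedly use Markov's inequality in the following form. If each agent errs with negligible probability, then at most $N/D$ agents err, outside a negligible event.

At level $q_0$, a good block has $|\lambda_{lB}|\ge c_0\sqrt{A\Lambda}$, so at most $N/D$ of the ballots on it are wrong. By (8), both pilots have aggregates of modulus at least $\eta/\sqrt D$ with probability at least $0.98$. The aggregate announced for a good block is within $2/D$ of $\mathrm{sgn}\,S_B$ times that of the pilot. An agent then misreads either sign with negligible probability, and the level succeeds.

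At level $q<q_0$, a good block has $\theta_B\ge2\rho\eta\sqrt{A\Lambda q/D}$. By (10) at level $2q$, the strength of its ballots has the sign of $S_B$ and modulus at least $\beta\theta_B/\sqrt{2q}\ge\beta\rho\eta\sqrt{A\Lambda/D}$. Also $r=2qr_0\le r_0D/(A\Lambda)$. The failure probability in Lemma 1 is therefore negligible, and the level succeeds. Level $q=1$ gives the assertion. ∎

**Lemma 3.** *Given $b$ as in Lemma 2, $O(D\Lambda^2+D/\varepsilon+\varepsilon^{-2})$ silent plays give each agent an estimate $\hat\gamma_j$ such that*
$$\kappa^2\le|\hat\gamma_j|\le4/\kappa,\qquad\mathbb E|\hat\gamma-\gamma|_N^2=O(\varepsilon).$$
*Here $\gamma_j=c_j/\mu_H$ for $j\in H$, with a scale $\mu_H\in[\kappa/4,1/\kappa]$ for each half. With public observations, $O(D/\varepsilon+\varepsilon^{-2})$ plays suffice and $b$ is not needed.*

*Proof.* Survey $H$ with single-site blocks, independent random signs $\omega_g$, amplitude $\rho=\min(1,\sqrt{D\varepsilon})$ and length $2\lceil1/(\varepsilon\rho^2)\rceil$. This takes $O(D/\varepsilon+\varepsilon^{-2})$ plays, and $\varsigma\le\sqrt{D\varepsilon}$. Since $\mathbb Es_t^4\le3\rho^4/D^2$, (5) gives $\frac1D\sum_g\mathbb Ee_{lg}^2\le L^2\varepsilon$.

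With public observations, average $\omega_gZ_{lg}$ over the listeners. The remaining noise has variance $O(\varsigma^2/D)=O(\varepsilon)$, and $1/\mu_H$ is the listeners' average of $a_l$.

In the silent case let $\mu_H=\frac1N\sum_{j\in H}c_jb_j\in[\kappa/4,1]$. The half $H$ sends $\sqrt\varepsilon\,b$ with length $2\lceil\varepsilon^{-2}\rceil$. Dividing her reading by $\sqrt\varepsilon$, listener $l$ gets $\hat a_l$ with $\mathbb E(\hat a_l-a_l\mu_H)^2=O(\varepsilon)$.

For every site $g$ of $H$ and threshold $\theta\in\sqrt\varepsilon\,\mathbb Z\cap[-4/\kappa,4/\kappa]$, hold a vote with ballots $\mathrm{sgn}(Z_{lg}-\theta\hat a_l)$. These votes take $O(D\Lambda/\sqrt\varepsilon)=O(D\Lambda^2+D/\varepsilon)$ plays. Agent $j$ at site $g$ sets $\hat\gamma_j=\frac12\omega_g\sqrt\varepsilon\sum_\theta w_{j\theta}$. If $W_j$ of her outcomes differ from $\mathrm{sgn}(\gamma_g\omega_g-\theta)$, her error is at most $\sqrt\varepsilon(1+W_j)$.

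To bound $W_j$, put
$$E_g=\frac1N\sum_{l\notin H}\Big(|e_{lg}|+\frac4\kappa|\hat a_l-a_l\mu_H|\Big),$$
so that $\frac1D\sum_g\mathbb EE_g^2=O(\varepsilon)$. Condition on $\omega$ and $\hat a$. Considering the cases $e\le x/2$ and $e>x/2$ in (1), we get
$$\Psi(x-e)\ge\min(x,1)\big(\tfrac14-3e/x\big),\qquad x>0,\ e\ge0.$$
Let $y=\gamma_g\omega_g-\theta>0$; the negative case is symmetric. As $a_l\mu_H\ge\kappa^2/4$, the ballots have strength at least
$$\min\Big(\frac{\kappa^2y}{4\varsigma},1\Big)\Big(\frac\kappa{12}-\frac{12E_g}{\kappa^2y}\Big)-\frac4D.$$
For $y\ge C(E_g+\sqrt\varepsilon)$, Lemma 1 applies with $u=c_0\min(y/\sqrt{D\varepsilon},1)$. The outcome of agent $j$ is then wrong with probability at most $9e^{-c_0y^2/\varepsilon}+\varepsilon$, where we used $\varepsilon\ge e^{-2\sqrt D}$. The square roots of these bounds sum to $O(1)$ over the thresholds.

Only $O(1+E_g/\sqrt\varepsilon)$ thresholds remain. By Minkowski's inequality, the conditional $L^2$ norm of $W_j$ is $O(1+E_g/\sqrt\varepsilon)$, which gives the error bound.

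In both cases, moving $\hat\gamma_j$ to the nearest point of the required range at most doubles its error. ∎

### C. Gradient Estimations

Once the weights are known, the game can perform the averaging that [1] assigns to the inner loop. This is a form of computation over a multiple-access channel [15].

**Lemma 4.** *Fix estimates from Lemma 3 with $|\hat\gamma-\gamma|_N=O(\sqrt\varepsilon)$. For $x\in\Omega$ and $h\in[\sqrt\varepsilon,1]$, $O(h^{-4})$ silent plays give each agent $j$ a number $d_j$ such that $\mathbb E|d-F(x)|_N^2=O(h^2)$.*

*Proof.* Below, to *learn* a quantity means to estimate it with $L^2$ error $O(h)$. Estimates are clipped to the known ranges of the quantities. For $u\in[-1,1]^N$, a probe at $(1-h)x$ in direction $hu$, of length $2\lceil h^{-4}\rceil$, is feasible. Dividing her reading by $h$, agent $l$ learns
$$u_l\,\partial_1\phi_l+\sigma(u)\,\partial_2\phi_l,$$
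with derivatives taken at $(x_l,\sigma(x))$.

Let $k_j=\kappa^2/\hat\gamma_j$, so that $\kappa^3/4\le|k_j|\le1$. If $v\in[-1,1]^N$ is supported on $H$, then
$$\sigma\big((k_jv_j)_j\big)=\kappa^2\mu_H\frac1N\sum_jv_j+O(\sqrt\varepsilon).\tag{11}$$
First take $u_j=k_jv_j$, where $\frac12\le|v_j|\le1$ and $v$ sums to zero on each half. Every agent learns $\partial_1\phi_l$. Next take $u=k\mathbf 1_H$ for each half $H$. Every agent learns $\mu_H\partial_2\phi_l$.

The agents can also average any privately held numbers $v_j\in[-1,1]$. One half performs the probe above at $x=0$ with $u_j=k_jv_j$, and again with $u_j=k_j$. The second quantity learned by a listener is bounded away from zero. By (11), the ratio of the two gives her the average of $v$ over that half. The listeners return their estimates by the same procedure. After the halves swap roles, everybody has learned $\frac1N\sum_jv_j$.

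Apply this to the estimates of $\frac\kappa L\mu_H\partial_2\phi_l\,\mathbf 1\{l\in\mathcal C\}$, for each cluster $\mathcal C$ and each $H$. Since $c_j=\gamma_j\mu_H$ for $j\in H$, substituting the results and $\hat\gamma_j$ into (2) gives $d_j$. ∎

### D. Main Result

**Theorem 1.** *Under Assumptions 1–3, for every $m\ge1$,*
$$T_{\rm sil}=O\big(D\ln^2D+D/\varepsilon+\varepsilon^{-2}\big),\qquad T_{\rm com}=O\big(D/\varepsilon+\varepsilon^{-2}\big).$$

*Proof.* By Lemmas 2 and 3 and Markov's inequality, the hypothesis of Lemma 4 holds with probability at least $0.9$. Condition on such estimates. Starting from $x(0)=0$, iterate
$$x(t+1)=\mathcal P_\Omega\{x(t)-\alpha d(t)\},\qquad\alpha=\nu/(9L^2).$$
With exact gradients this map contracts by $\chi=(1-\nu^2/(9L^2))^{1/2}$. Compute $d(t)$ by Lemma 4 with $h_t=((1+\chi)/2)^t$, and stop when $h_t<\sqrt\varepsilon$.

The errors $e_t=(\mathbb E|x(t)-x^*|_N^2)^{1/2}$ satisfy $e_{t+1}\le\chi e_t+Ch_t$, so $e_t=O(h_t)$. The iterations use $\sum_tO(h_t^{-4})=O(\varepsilon^{-2})$ plays. Markov's inequality and division of $\varepsilon$ by a constant give (3). Finally, $D\Lambda^2=O(D\ln^2D+D/\varepsilon)$. ∎

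## IV. Optimality of the Algorithm

In Lemma 2, one logarithm counts the levels and the other counts the steps of a vote. To show that both are necessary, we introduce an observer who sees the aggregate far more precisely than any agent. Conditionally on her data, every protocol is nearly linear. Auxiliary observations are a familiar device for mean-field systems; see [16].

### A. Auxiliary Estimates

**Lemma 5.** *Let $f:\mathbb R^t\to[-1,1]$ be measurable and $0<\tau\le\frac14$. Let $\bar f$ and $\tilde f$ be its convolutions with $\mathcal N(0,I)$ and $\mathcal N(0,(1-\tau)I)$. Fix $s$, let $z\sim\mathcal N(s,\tau I)$, and put*
$$\mathcal E=\langle\nabla\tilde f(z),z-s\rangle-\tau\Delta\tilde f(z).$$
*Then $\|\nabla\tilde f\|\le2$ everywhere, and*
$$\|\tilde f(z)-\bar f(s)\|_{L^2}\le\sqrt\tau,\qquad\|\mathcal E\|_{L^2}\le\sqrt\tau,\qquad\|\tilde f(z)-\mathcal E-\bar f(s)\|_{L^2}\le\tau.$$

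*Proof.* Differentiating the Gaussian kernel gives $\|\nabla\tilde f\|\le(1-\tau)^{-1/2}$. Expand $f(s+\cdot)=\sum_{d\ge0}f_d$ into Hermite components of degree $d$. Then $f_0=\bar f(s)$ and $\sum_d\|f_d\|_{L^2}^2\le1$.

With $z=s+\sqrt\tau\zeta$, Mehler's formula gives $\tilde f(z)=\sum_d\tau^{d/2}f_d(\zeta)$. The operator $\langle\zeta,\nabla_\zeta\rangle-\Delta_\zeta$ multiplies $f_d$ by $d$, so $\mathcal E=\sum_dd\tau^{d/2}f_d(\zeta)$. The bounds follow by orthogonality, because $d\tau^{d/2}\le\sqrt\tau$ and $(d-1)\tau^{d/2}\le\tau$ for $d\ge1$. ∎

For a positive semidefinite matrix $\mathcal I$ with eigenvalues $\lambda_i$, define its *effective rank* $\mathrm{rk}\,\mathcal I=\sum_i\min(\lambda_i,1)$. The next lemma says that a linear measurement, however precise and however adaptively chosen, improves the estimate of $c$ by only a bounded amount.

**Lemma 6.** *Let $c\in\mathbb R^D$ have independent coordinates, uniform on $[-1,-\frac12]\cup[\frac12,1]$, and let $Z$ have conditional density $p(\cdot|c)$. Let $q(\cdot|c)$ be a probability density for every $c\in\mathbb R^D$, with $\ln q(Z|c)$ quadratic in $c$ and with Hessian $-\mathcal I(Z)\preceq0$. If $\mathbb E\,\mathrm{KL}(p(\cdot|c)\,\|\,q(\cdot|c))\le\delta$, then*
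$$K:=\mathbb E\big\|\mathbb E[c|Z]\big\|^2\le4\delta+C\,\mathbb E\,\mathrm{rk}\,\mathcal I(Z).$$

*Proof.* Given $(c,Z)$, draw independent signs $c_g'$ with means $c_g$. These signs are unconditionally independent and uniform, and $\mathbb E[c'|Z]=\mathbb E[c|Z]$. Pinsker's inequality therefore bounds the mutual information from below: $I(c';Z)\ge K/2$.

Let $q(Z|c')$ be the average of $q(Z|c)$ over the law of $c$ given $c'$. Let $q_0(Z)$ be its average over $c\sim\mathcal N(0,5I)$. Since $q_0$ is a probability density and KL is convex,
$$\frac K2\le I(c';Z)\le\delta+\mathbb E\ln\frac{q(Z|c')}{q_0(Z)}.\tag{12}$$
Completing the square gives a vector $\theta=\theta(Z)$ with
$$\frac{q(Z|c)}{q_0(Z)}=\det(I+5\mathcal I)^{1/2}\,e^{-\frac12(c-5\theta)^\top\mathcal I(c-5\theta)}\,e^{\langle\theta,c\rangle-\frac52\|\theta\|^2}.\tag{13}$$
Given $c'$, the coordinates of $c$ are independent, with densities at most $2$ and means $\frac7{12}c_g'$. Tilt this law by $e^{\langle\theta,c\rangle}$. By Hoeffding's lemma, the normalizer is at most $\exp(\frac7{12}\langle\theta,c'\rangle+\frac12\|\theta\|^2)$. The tilted coordinates are independent, with densities $p_g\le2e^{2|\theta_g|}$.

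Let $\Pi$ project onto the span of the $k$ eigenvectors of $\mathcal I$ with eigenvalues above $1$. We bound the tilted density of $\Pi c$ in the manner of [17]. The geometric Brascamp–Lieb inequality [18] states that
$$\int\prod_gh_g(\langle y,u_g\rangle)^{a_g}dy\le\prod_g\Big(\int h_g\Big)^{a_g}$$
for $h_g\ge0$, unit vectors $u_g$ and $a_g>0$ with $\sum_ga_gu_gu_g^\top=I$. Apply it on $\ker\Pi$, with $a_g=1-\Pi_{gg}$ and $u_g$ the normalized projections of the coordinate vectors, omitting those with $a_g=0$. Using $p_g\le\|p_g\|_\infty^{1-a_g}p_g^{a_g}$, we find that the density of $\Pi c$ is at most
$$\prod_ga_g^{-a_g/2}\big(2e^{2|\theta_g|}\big)^{\Pi_{gg}}\le C^ke^{\|\theta\|^2}.$$
Here we used $-a\ln a\le1-a$, $2|\theta_g|\Pi_{gg}\le\theta_g^2+\Pi_{gg}$ and $\sum_g\Pi_{gg}=k$.

The middle factor of (13) thus has tilted mean at most $C^ke^{\|\theta\|^2}\prod_{\lambda_i>1}\lambda_i^{-1/2}$. The first factor is at most $e^{C\,\mathrm{rk}\,\mathcal I}\prod_{\lambda_i>1}\lambda_i^{1/2}$. Consequently,
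$$\ln\frac{q(Z|c')}{q_0(Z)}\le C\,\mathrm{rk}\,\mathcal I+\tfrac7{12}\langle\theta,c'\rangle-\|\theta\|^2.$$
Given $Z$, the last two terms have mean at most $\frac14\|\mathbb E[c|Z]\|^2$. Substitution in (12) proves the lemma. ∎

### B. Lower Bounds

**Theorem 2.** *For every $m\ge1$, we have $T_{\rm com}\ge c_0(D/\varepsilon+\varepsilon^{-2})$. If $m\ge D\ln^2D$, then also $T_{\rm sil}\ge c_0D\ln^2D$.*

*Proof.* We begin with the silent bound. Take $\phi_j(x,u)=\frac12x^2+u$, and draw the weights as in Lemma 6. Assumptions 1–3 hold, $x_j^*=-c_j|\mathcal C(j)|/N$, and $\sigma(x^*)\le-1/(4n)$. Since $|\sigma(\hat x)-\sigma(x^*)|\le|\hat x-x^*|_N$, guarantee (3) forces
$$\mathbb E\,\sigma(\hat x)^2\ge3/(256n^2).\tag{14}$$

Consider a silent protocol with $T\le D\ln^2D$ plays. Fix all its seeds, and write $x(T+1)=\hat x$. Put $s_t=\sigma(x(t))+\xi_t^0/\sqrt D$. After subtracting $\frac12x_j(t)^2$, agent $j$ observes $s_t+\xi_t^j$. Hence $x_j(t)=f_{jt}(s_{<t}+\xi^j_{<t})$ for some measurable rule $f_{jt}$. Let $f_{gt}$ be the average of the rules at site $g$.

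*Step 1: averaging within sites.* In the notation of Lemma 5, let
$$\varphi_t=\sigma(x(t))-\frac1D\sum_gc_g\bar f_{gt}(s_{<t}).$$
Compare the true law with the one in which $\varphi_t$ is deleted from every $s_t$. Under the latter, $(c,s)$ is independent of the private noises, so Hoeffding's lemma gives $\mathbb Ee^{N\varphi_t^2/4}\le\sqrt2$. The KL divergence of the true law from it, before time $t$, is $\frac D2\sum_{i<t}\mathbb E\varphi_i^2$. The variational formula for entropy yields, under the true law,
$$\frac N4\mathbb E\varphi_t^2\le\frac12+\frac D2\sum_{i<t}\mathbb E\varphi_i^2.$$
Since $T\le m$, it follows that $\mathbb E\varphi_t^2\le\frac2N(1+2/m)^{t-1}=O(D^{-2})$.

*Step 2: linearization.* Let $\tau=D^{-2/3}$. The observer sees
$$\tilde c=c+\mathcal N(0,D\tau I),\qquad z_t=s_t+\mathcal N(0,\tau),$$
where the added noises are independent of each other and of the run. Put $Z_t=(\tilde c,z_1,\dots,z_t)$ and $K_t=\mathbb E\|\mathbb E[c|Z_t]\|^2$. From $Z_{t-1}$ she can compute
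$$X_{tg}=\tilde f_{gt}(z_{<t}),\qquad G_t=\frac1D\sum_g\tilde c_g\nabla\tilde f_{gt}(z_{<t}),\qquad o_t=\frac\tau D\sum_g\tilde c_g\Delta\tilde f_{gt}(z_{<t}).$$
We claim that
$$\Big\|\sigma(x(t))-\frac1D\langle X_t,c\rangle-\langle G_t,s_{<t}-z_{<t}\rangle-o_t\Big\|_{L^2}=O(\tau).\tag{15}$$
Indeed, the expression inside the norm equals
$$\varphi_t+\frac1D\sum_gc_g\big(\bar f_{gt}(s_{<t})-\tilde f_{gt}(z_{<t})+\mathcal E_{gt}\big)+\frac1D\sum_g(\tilde c_g-c_g)\mathcal E_{gt}.$$
Apply Lemma 5 conditionally on $(c,s)$. The second term has $L^2$ norm at most $\tau$. So does the third, because $\tilde c-c$ is centered and independent of $(s,z)$. Together with Step 1, this proves (15).

For any $c\in\mathbb R^D$, define a comparison model in which $s_t$ is Gaussian with variance $1/D$ and conditional mean
$$\frac1D\langle X_t,c\rangle+\langle G_t,s_{<t}-z_{<t}\rangle+o_t.$$
The observer's noises are unchanged. Let $q(Z_t|c)$ be the resulting density. By the chain rule, data processing and (15), the expected KL divergence of the true law of $Z_t$ from $q$ is at most
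$$\delta=O(Dt\tau^2)=O(D^{2/3}\ln^2D).$$

Stack the rows $X_i$ and $G_i$, $i\le t$, into matrices $X$ and $G$. After padding with zeros, $G$ is strictly lower triangular. With $e=z-s$, the model's density of $(e,z)$ given $(c,\tilde c)$ is the $\mathcal N(0,\tau I)$ density at $e$ times the $\mathcal N(0,I/D)$ density at $z-o-Xc/D-(I-G)e$. For fixed $Z_t$ the coefficients are constants, so we can integrate out $e$. Thus $\ln q(Z_t|c)$ is quadratic in $c$, with
$$\mathcal I=\frac I{D\tau}+\frac1{D^2}X^\top\Sigma^{-1}X,\qquad\Sigma=\tau(I-G)(I-G)^\top+\frac ID.$$

*Step 3: each amplified direction costs a logarithm.* Let $y_1,\dots,y_t$ be the eigenvalues of $(I-G)(I-G)^\top$. Triangularity gives $\prod_iy_i=1$ and $\sum_iy_i=t+\|G\|_F^2$. We obtain a finite-horizon analogue of Bode's sensitivity integral:
$$\sum_i(y_i-1-\ln y_i)=\|G\|_F^2.$$
Every term is nonnegative. Hence at most $7\|G\|_F^2/\ln D$ of the $y_i$ lie below $D^{-1/6}$.

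So $\Sigma^{-1}$ is the sum of a positive semidefinite matrix of at most that rank and one of norm at most $D^{1/6}/\tau=D^{5/6}$. Since $\|X\|_F^2\le tD$, Weyl's inequalities give
$$\mathrm{rk}\,\mathcal I\le\frac{7\|G\|_F^2}{\ln D}+D^{2/3}+D^{5/6}\,\frac tD.\tag{16}$$

*Step 4: amplification requires knowledge.* The vector $G_t$ is within $2\sqrt\tau$, in $L^2$, of $\frac1D\sum_gc_g\nabla\tilde f_{gt}(z_{<t})$. Take conditional expectations given $Z_{t-1}$. This leaves $G_t$ unchanged and replaces $c$ by $\mathbb E[c|Z_{t-1}]$. Therefore
$$\mathbb E\|G_t\|^2\le8K_{t-1}/D+8\tau.$$
Combining this with (16) and Lemma 6, we get, for $0\le t\le T$,
$$K_t\le D^{0.9}+\frac C{D\ln D}\sum_{i<t}K_i,\qquad\text{and hence}\qquad K_T\le D^{0.9}e^{CT/(D\ln D)}.$$

By Step 1 and Lemma 5, both $\sigma(\hat x)$ and $\frac1D\langle X_{T+1},c\rangle$ are within $O(\sqrt\tau)$, in $L^2$, of $\frac1D\langle X_{T+1},\tilde c\rangle$. The latter is a function of $Z_T$. The same conditioning gives $\mathbb E\sigma(\hat x)^2=O(K_T/D+\tau)$.

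If $T\le c_0D\ln^2D$ with $c_0$ small, this is $O(D^{-0.05})$, uniformly in the seeds. That contradicts (14).

*The bound with public observations.* We use Assouad's method [19]; the term $\varepsilon^{-2}$ is of the kind known from [20]. Put $h^2=160n^3\varepsilon\le1/16$, and consider two families indexed by independent uniform signs $\theta$.

1. Let $\phi_j=\frac12x^2+u$ and $c_g=\frac34+h\theta_g$. Flipping $\theta_g$ shifts all costs by the same amount, at most $2h/D$. Because of the common noise, the KL divergence per play is at most $2h^2/D$.
2. Let $c_g=\frac34$, $\bar x_j=-3|\mathcal C(j)|/(4N)$ and $\phi_j=\frac12x^2+\frac12\theta_jh^2\sin((x-\bar x_j)/h)+u$. Then $x_j^*=\bar x_j-\theta_jhv_0$, where $v_0=\frac12\cos v_0>0.4$. Flipping $\theta_j$ gives KL divergence at most $h^4/2$ per play.

Both families satisfy Assumptions 1–3. In each, the two possible equilibrium actions of an agent in the largest cluster differ by at least $h/(2n)$. Guess her sign from the one nearer to $\hat x_j$.

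On the event in (3), at most $16n^2N\varepsilon/h^2=N/(10n)$ guesses are wrong. The average error probability in that cluster is thus at most $\frac14+\frac1{10}$. By Pinsker's inequality it is at least $\frac12(1-\sqrt{Tk/2})$, where $k$ bounds the divergence per play. Hence $Tk\ge0.18$ for both families, which gives the claim. ∎

**Remark 2.** *Theorems 1 and 2 show that, for $m\ge D\ln^2D$,*
$$T_{\rm com}=\Theta\Big(\frac D\varepsilon+\frac1{\varepsilon^2}\Big),\qquad T_{\rm sil}=\Theta\Big(D\ln^2D+\frac D\varepsilon+\frac1{\varepsilon^2}\Big).$$
*For every $m$, including $m=1$, they give $T_{\rm sil}=\Theta(T_{\rm com})$ whenever $\varepsilon\le1/\ln^2D$.*

## V. Conclusion

In aggregative n-cluster games with noisy zero-order information, the game itself can replace the communication graph. Up to constant factors, the price is an additional $D\ln^2D$ plays, and for populous sites no protocol avoids it.

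We have not proved this extra term necessary for small sites, where Step 1 of Theorem 2 does not apply. That proof also uses the common noise. The algorithm assumes that all clusters follow the protocol, since rivals relay each other's votes. Relays that deviate strategically, and vector-valued aggregates, remain to be studied.
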